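\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\FI}{\mathrm{FI}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\one}{\mathbf{1}}

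\title{Two-Timescale Variational Inference with Mixtures of Isotropic Gaussians: Global Guarantees from Monte Carlo Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference with mixtures of isotropic Gaussians fits one mean and one variance per component by stochastic gradient steps on the reverse Kullback-Leibler (KL) divergence. We prove a global guarantee for the Bures and mirror descent algorithms of Petit-Talamon, Lambert and Korba, after two changes. The variances use the step-size $\gamma^2$ when the means use $\gamma$, and they stay above a floor, which may vanish slowly with $\gamma$. The target may be multimodal: its potential has a bounded Hessian and is strongly convex at large distances. The initialization is arbitrary in a fixed bounded set, up to an exponentially small random perturbation, so the components may all start wide and at the same place. In fixed dimension, with a number of components equal to a suitable power of $1/\gamma$, the KL divergence and the Fisher information to the target, averaged over $\gamma^{-3}$ iterations, tend to zero in probability as $\gamma\to0$. The rate is $O(1/\log\log(1/\gamma))$ in general and polynomial for Gaussian targets. No noise is injected and the weights stay uniform. The proof relies on the Monte Carlo error of the gradients. With exact gradients, the same scheme can stall for $e^{c/\gamma}$ iterations on a strongly log-concave target.
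\end{abstract}

\section{Introduction}

Many tasks in Bayesian statistics involve a density $\pi\propto e^{-V}$ on $\R^d$ whose normalizing constant is out of reach. Variational inference (VI) replaces $\pi$ by a tractable distribution $q$, obtained by minimizing $\KL(q|\pi)$ over a parametric family \citep{blei}. Gaussian mixtures are a natural family, because they are easy to sample from and can have several modes. \citet{lambert} proposed to optimize them as systems of interacting Gaussian particles. \citet{plk} then showed that the cost per component becomes linear in $d$ if the weights are uniform and each covariance is a multiple of the identity. Their algorithms move the means by gradient descent and the variances by a Bures (IBW) or entropic mirror descent (MD) update, using Monte Carlo gradients. They perform well in experiments, and their authors ask for optimization guarantees.

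The objective is not convex in the parameters, even if $V$ is. For example, $N$ copies of the best single isotropic Gaussian form a stationary point for every $N$, and the Hessian at this point may have no negative eigenvalue. Descent lemmas and results on strict saddle points therefore do not tell us whether the iterates approach $\pi$. The difficulty comes from the wide components. They only see a smoothed version of the error $\log(q/\pi)$, so their gradients can vanish while this error is large.

We show that the Monte Carlo error of the gradients resolves this difficulty when the variances move more slowly than the means. We study IBW and MD with step-sizes $\gamma$ and $\gamma^2$, a small variance floor and any fixed batch size. Each component learns its own variance, and all components are updated simultaneously. Our main result, Theorem~\ref{thm:main}, applies to every potential that has a bounded Hessian and is strongly convex at large distances, and to every slightly perturbed bounded initialization. For a number of components and of iterations polynomial in $1/\gamma$, it bounds the time-averaged Fisher information to the target by a multiple of the floor plus $O(1/\log\log(1/\gamma))$. The same bound follows for the KL divergence. Proposition~\ref{prop:exact} shows that this statement is false with exact gradients. We do not settle the case of equal step-sizes and no floor.

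Section~\ref{sec:prelim} introduces the class of targets and the Hermite expansions that we use. Section~\ref{sec:mig} bounds the Fisher information of a mixture in terms of these expansions. Section~\ref{sec:algo} presents the algorithms and their guarantees, and Section~\ref{sec:related} discusses earlier work. The proofs are in the appendix.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector in $\R^d$. The norm $\|\cdot\|$ is the operator norm for matrices and the norm of $L^2(\cN(0,\Id_d))$ for functions. The relative Fisher information is $\FI(q|\pi)=\E_q|\nabla\log(q/\pi)|^2$. We identify distributions with their densities and normalize $V$ so that $\pi=e^{-V}$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Target distributions}

\begin{assumption}\label{ass:V}
The potential $V$ is $C^2$, and there are $L,a,a'>0$ such that, for all $x,x'\in\R^d$,
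\[
\|\nabla^2V(x)\|\le L,\qquad (\nabla V(x)-\nabla V(x'))\cdot(x-x')\ge a|x-x'|^2-a'.
\]
\end{assumption}

This holds if $V$ has a bounded Hessian and is the sum of a strongly convex function and a Lipschitz function. Examples include logistic regression posteriors with a Gaussian prior, and finite Gaussian mixtures with a common covariance and arbitrary weights and separations. A potential whose Hessian is bounded below and which satisfies $x\cdot\nabla V(x)\ge c|x|^2$ for large $|x|$ obeys a log-Sobolev inequality \citep{cgw}. Under Assumption~\ref{ass:V} there is thus $C_{\mathrm{LS}}<\infty$ such that, for all $q$,
\begin{equation}\label{eq:lsi}
\KL(q|\pi)\le C_{\mathrm{LS}}\,\FI(q|\pi).
\end{equation}

\subsection{Hermite expansions around an isotropic Gaussian}

Let $(H_\alpha)_{\alpha\in\mathbb N^d}$ be the orthonormal Hermite basis of $L^2(\cN(0,\Id_d))$. Let $P_j$ be the orthogonal projection onto the span of $\{H_\alpha:|\alpha|=j\}$, acting coordinatewise on vector fields. We denote by $\theta$ the parameters of a Gaussian $\cN(m,\epsilon\Id_d)$ and put $\sigma=\sqrt\epsilon$. For a finite Gaussian mixture $p$, define $h_p=\log(p/\pi)$ and
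\[
u_p(\theta)=\E[h_p(m+\sigma Z)],\qquad \hat h_{p,\alpha}(\theta)=\E[h_p(m+\sigma Z)H_\alpha(Z)].
\]
On functions of $\theta$, the operators $\nabla$ and $\Delta$ act on the variable $m$. We will need
\[
\cE_j(p,\theta)=\big\|P_j[\nabla h_p(m+\sigma\,\cdot)]\big\|^2,\qquad
\cR_n(\theta)=\sum_{j>n}\big\|P_j[\nabla V(m+\sigma\,\cdot)]\big\|^2 .
\]
The quantity $\cE_j$ measures the part of degree $j$ of the score error, as seen by the component $\theta$. In particular $\cE_0=|\nabla u_p|^2$.

\begin{lemma}\label{lem:hermite}
Under Assumption~\ref{ass:V}, for $j\ge1$ and $n\ge0$,
\begin{equation}\label{eq:ladder}
\sum_{|\alpha|=j}|\nabla\hat h_{p,\alpha}(\theta)|^2=\cE_j(p,\theta),\qquad
\sum_{|\alpha|=j}\hat h_{p,\alpha}(\theta)^2=\frac{\epsilon}{j}\,\cE_{j-1}(p,\theta),\qquad
\cR_n(\theta)\le\frac{dL^2\epsilon}{n+1}.
\end{equation}
Moreover, $\sum_{|\alpha|=j}H_\alpha(z)^2\le4^d(2+|z|^2)^j$ for all $z\in\R^d$.
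\end{lemma}

These facts are standard, and a short proof is given in Appendix~\ref{app:hermite}.

\section{Mixtures of Isotropic Gaussians}\label{sec:mig}

For parameters $\bt=(\theta^1,\dots,\theta^N)$, the variational distribution and the objective are
\[
q=\frac1N\sum_{i=1}^N\cN(m^i,\epsilon^i\Id_d),\qquad F(\bt)=\KL(q|\pi).
\]
In our notation, the gradient formulas of \citet[Proposition 3.1]{plk} read
\begin{equation}\label{eq:grad}
N\nabla_{m^i}F=\nabla u_q(\theta^i),\qquad
2N\partial_{\epsilon^i}F=\frac1{\sigma^i}\E[Z\cdot\nabla h_q(m^i+\sigma^iZ)]=\Delta u_q(\theta^i).
\end{equation}
The last equality is Gaussian integration by parts. It shows that the gradient in a variance is, up to a factor, the divergence of the field that drives the corresponding mean.

The gradient of $F$ involves only $d+1$ numbers per component, and it cannot control the Fisher information. The next proposition identifies the additional quantities that do.

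\begin{proposition}\label{prop:fisher}
Under Assumption~\ref{ass:V}, for every mixture $q$ as above and all integers $n_1,\dots,n_N\ge0$,
\begin{equation}\label{eq:fisher}
\FI(q|\pi)\le-\frac2N\sum_i\Delta u_q(\theta^i)
+2\Big(\E_q|\nabla V|^2\cdot\frac1N\sum_i\sum_{j=0}^{n_i}\cE_j(q,\theta^i)\Big)^{1/2}
+\frac1N\sum_i\cR_{n_i}(\theta^i).
\end{equation}
In addition, $\frac dN\sum_i\epsilon^i\le C(1+\FI(q|\pi))$, where $C$ depends only on $V$ and $d$.
\end{proposition}

The proof is in Appendix~\ref{app:hermite}. For a narrow component we can take $n_i=0$, since $\cR_0\le dL^2\epsilon$. For a wide component we must take $n_i$ large. We then have to show that $\cE_1,\dots,\cE_{n_i}$ become small, although the algorithm never computes them.

\section{Algorithms and Guarantees}\label{sec:algo}

\subsection{Two-timescale IBW and MD updates}

Fix a batch size $B\ge1$, a step-size $\gamma>0$ and a floor $\emin\in(0,1]$. For a batch $\bz=(z_1,\dots,z_B)$, the Monte Carlo estimators of $\nabla u_p$ and $\Delta u_p$ are
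\[
G_p(\theta,\bz)=\frac1B\sum_{b=1}^B\nabla h_p(m+\sigma z_b),\qquad
D_p(\theta,\bz)=\frac1{B\sigma}\sum_{b=1}^Bz_b\cdot\nabla h_p(m+\sigma z_b).
\]
Let $q_k$ be the mixture at iteration $k$. Each component $i$ draws a fresh batch $\bZ^i_k$ of independent standard Gaussians and computes $G^i_k=G_{q_k}(\theta^i_k,\bZ^i_k)$ and $D^i_k=D_{q_k}(\theta^i_k,\bZ^i_k)$. The update is
\begin{equation}\label{eq:algo}
\boxed{\;
m^i_{k+1}=m^i_k-\gamma G^i_k,\qquad
\frac{\epsilon^i_{k+1}-\emin}{\epsilon^i_k-\emin}=
\begin{cases}(1-\gamma^2D^i_k/d)^2&\text{(IBW)},\\[2pt] \exp(-\gamma^2D^i_k/d)&\text{(MD)}.\end{cases}\;}
\end{equation}
Replacing $\gamma^2$ by $\gamma$ and $\emin$ by $0$ gives Algorithm~1 of \citet{plk}. From now on we use the coordinates $\theta=(m,y)\in\R^{d+1}$, where $\epsilon=\emin+e^y$.

\begin{assumption}\label{ass:init}
The initial parameters $\theta^1_0,\dots,\theta^N_0$ are independent of each other and of the batches. They lie in $[-R,R]^{d+1}$, and each has a density bounded by $e^{1/\gamma}$.
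\end{assumption}

The radius $R$ is fixed but arbitrary. Any deterministic initialization in the interior of the box is allowed, after a uniform perturbation of width $e^{-1/((d+1)\gamma)}$ in each coordinate. Any fixed bounded density on the box is also allowed when $\gamma$ is small.

\subsection{Global guarantees}

We set
\[
K=\lceil\gamma^{-3}\rceil,\qquad \Lambda=\max\{\log N,\,1/\emin\},\qquad
\overline{\FI}=\frac1K\sum_{k=0}^{K-1}\FI(q_k|\pi).
\]

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:V} and~\ref{ass:init} hold. There are $C,c,\gamma_0>0$, depending only on $V,d,B,R$, with the following property. Let $\gamma\le\gamma_0$ and $N\ge\gamma^{-(4d+10)}$, and run either version of \eqref{eq:algo}.
\begin{enumerate}
\item[(i)] If $\Lambda\le\exp\big(\sqrt{\log(1/\gamma)}\big)$, then with probability at least $1-\gamma$,
\[
\overline{\FI}\le4dL^2\emin+\frac{C}{\log\log(1/\gamma)}.
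\]
\item[(ii)] If $\pi$ is Gaussian, with any positive definite covariance, and $\Lambda\le\gamma^{-c}$, then with probability at least $1-\gamma$,
\[
\overline{\FI}\le2dL^2\emin+\gamma^{1/16}.
\]
\end{enumerate}
\end{theorem}

The proof occupies Appendices~\ref{app:basic} to~\ref{app:main}. Together with \eqref{eq:lsi}, the theorem gives a guarantee on the objective itself.

\begin{corollary}
Suppose that Assumptions~\ref{ass:V} and~\ref{ass:init} hold. Take $N=\lceil\gamma^{-(4d+10)}\rceil$ and $\emin=1/\log(1/\gamma)$. For small $\gamma$, with probability at least $1-\gamma$, the iterates of \eqref{eq:algo} satisfy
\[
\frac1K\sum_{k=0}^{K-1}\KL(q_k|\pi)\le\frac{C}{\log\log(1/\gamma)}.
\]
If $\pi$ is Gaussian and we take $\emin=\gamma^c$ instead, the bound becomes $C\gamma^{\min\{c,1/16\}}$.
\end{corollary}

The error is measured against the target, so these bounds account for approximation and optimization together. The target need not be a mixture of Gaussians. For an anisotropic Gaussian target in fixed dimension, isotropic components reach accuracy $\delta$ at a total cost polynomial in $1/\delta$.

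The Monte Carlo error cannot be removed from the theorem.

\begin{proposition}\label{prop:exact}
For every $d$ there are a strongly convex $V$ satisfying Assumption~\ref{ass:V} and $c>0$ such that the following holds. Let $\gamma$ be small, and let $N$ and $\emin$ be as in Theorem~\ref{thm:main}(i). Replace $G^i_k$ and $D^i_k$ in \eqref{eq:algo} by their expectations over the batch. Then, for some initialization satisfying Assumption~\ref{ass:init} with $R=1$, almost surely $\KL(q_k|\pi)\ge c$ for all $k\le e^{c/\gamma}$.
\end{proposition}

The example, given in Appendix~\ref{app:exact}, starts next to a collapsed mixture at which the Hessian of $F$ is positive semidefinite.

\subsection{Why wide components do not stay stuck}

Let $\tau_i$ be the last iteration $k\le K$ at which $\epsilon^i_k\ge2\emin$, with $\tau_i=0$ if there is none. After $\tau_i$ the component is narrow. The main step of the proof shows that, before $\tau_i$, the low-degree parts of its score error are small on average.

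\begin{proposition}\label{prop:wide}
Under Assumptions~\ref{ass:V} and~\ref{ass:init}, there are $C_*,\gamma_0>0$, depending only on $V,d,B,R$, such that the following holds. Let $\gamma\le\gamma_0$ and $N\ge\gamma^{-(4d+10)}$, and let the integer $n\ge1$ satisfy
\begin{equation}\label{eq:standing}
\Lambda^{C_*n}\gamma^{2^{-n-2}}\le1 .
\end{equation}
With probability at least $1-\gamma/2$, there is a set $\mathcal I$ of at least $(1-2\gamma)N$ components such that
\[
\frac1{NK}\sum_{i\in\mathcal I}\sum_{k<\tau_i}\cE_j(q_k,\theta^i_k)\le\Lambda^{C_*j}\gamma^{2^{-j-1}},\qquad j=1,\dots,n.
\]
\end{proposition}

We describe the idea here and give the proof in Appendices~\ref{app:one} and~\ref{app:transfer}. One update of a component multiplies volumes in parameter space by about $\exp(-\gamma\Delta u)$. By \eqref{eq:grad}, it also lowers $y$ by a multiple of $\gamma^2\Delta u$ on average. The variance therefore records the total contraction of volume, and a component that is still wide has undergone little contraction.

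On the other hand, a noisy particle can stay near the zeros of a function only if the dynamics keeps contracting volume, or if the noise does not move the particle across the level sets of that function. We apply this principle to $\hat h_{p,\alpha}$. For $\alpha\ne0$,
\begin{equation}\label{eq:correlation}
\E[H_\alpha(Z_1)\,G_p(\theta,\bZ)]=\frac1B\nabla\hat h_{p,\alpha}(\theta),
\end{equation}
so the Monte Carlo error always has a component along $\nabla\hat h_{p,\alpha}$. Hence, if $\hat h_{p,\alpha}$ is small along the trajectory of a wide component, its gradient is small too. By \eqref{eq:ladder}, smallness passes from $\cE_{j-1}$ to $\cE_j$. A descent lemma starts the induction at $j=0$. No lower bound on the noise covariance is needed.

\begin{remark}
Isotropy is what lets a single variance record the whole contraction. With a full covariance, a component could collapse in one direction and stay wide in the others. The step-size $\gamma^2$ keeps the contraction along $y$ of the same order as the effect of the noise. The floor keeps the update smooth, and its multiplicative form preserves the record when a component becomes narrow and later widens again.
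\end{remark}

\section{Related Work}\label{sec:related}

For a single Gaussian and a strongly log-concave target, geodesic convexity gives convergence to the best Gaussian approximation \citep{lambert}. This carries over to one isotropic Gaussian \citep{plk}. Both papers derive dynamics for mixtures without proving that they converge to the target. For a fixed common variance, \citet{huix} prove a descent lemma and a rate for the gradient norm. They also bound the error of the best mixture by $O(\log N/N)$ for suitable mixture targets, and \citet{plk} extend this bound to unequal variances. These results do not say whether an algorithm finds a good mixture.

Other analyses concern structured targets. \citet{che} study well-separated mixtures once each component has been matched with a mode. \citet{fogliani} analyze annealing and mode collapse for two components, and \citet{tyurin} proves global convergence results for mixture targets under a Fisher divergence objective. We know of no earlier guarantee for individually learned variances, wide initializations and a nonparametric class of multimodal targets.

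Global results for overparameterized particle methods often use homogeneity in the parameters \citep{chizat} or injected Gaussian noise \citep{mei}. In VI, \citet{lim} add an entropy penalty on the mixing measure and obtain exponential convergence under a log-Sobolev type inequality for the penalized objective. Our only noise comes from the path-derivative estimator of \citet{roeder}. This noise depends on the state, can be degenerate and vanishes at $q=\pi$. \citet{daneshmand} showed that stochastic gradient noise suffices to escape strict saddles when it is correlated with directions of negative curvature. Identity \eqref{eq:correlation} plays a similar role at every order. Two-timescale stochastic approximation is classical \citep{borkar}.

The proof borrows several ideas. The time-averaged Fisher information is the criterion of \citet{bala22} for non-log-concave sampling. The divergence of a particle velocity field was used to obtain finite-particle rates by \citet{banerjee} for Stein variational gradient descent, and by \citet{bala26} for fixed-bandwidth score dynamics. The latter also uses the integration by parts that starts the proof of Proposition~\ref{prop:fisher}. The change of variables in Appendix~\ref{app:one} is a discrete form of the integral fluctuation theorems of statistical physics \citep{jarzynski,seifert}. It is also related to the link between volume contraction and relative entropy for stochastic flows \citep{baxendale}. What we add is the use of the variance as a record of contraction, and the induction on the Hermite degree.

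\section{Conclusion}

With slower variance updates and a small floor, the IBW and MD algorithms approach every target satisfying Assumption~\ref{ass:V}, on average over the iterations, from any slightly perturbed bounded initialization. The sampling error in their gradients is what frees wide components from poor stationary points.

The guarantee is asymptotic and does not prescribe practical parameters. The number of components is exponential in $d$. The general rate is slow because each step of the induction takes a square root, and we do not claim that it is optimal. Bounds on the last iterate remain open, as does the original algorithm with equal step-sizes and no floor.

\appendix

\section{Appendix}

\subsection{Proofs of Lemma~\ref{lem:hermite} and Proposition~\ref{prop:fisher}}\label{app:hermite}

The function $h_p$ is $C^2$, and its derivatives of order at most two grow polynomially. This justifies the differentiations under the expectation and the integrations by parts below.

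\begin{proof}[Proof of Lemma~\ref{lem:hermite}]
We have $\nabla\hat h_{p,\alpha}=\E[\nabla h_p(m+\sigma Z)H_\alpha(Z)]$. This gives the first identity in \eqref{eq:ladder}, and also \eqref{eq:correlation}. Let $e_r$ be the $r$-th unit vector. Gaussian integration by parts gives $\E[\partial_rf\,H_\alpha]=\sqrt{\alpha_r+1}\,\E[fH_{\alpha+e_r}]$, so that
\[
\|P_{j-1}\nabla f\|^2=j\|P_jf\|^2 .
\]
Taking $f=h_p(m+\sigma\,\cdot)$ gives the second identity. Taking for $f$ each coordinate of $\nabla V(m+\sigma\,\cdot)$ gives $\sum_jj\|P_j[\nabla V(m+\sigma\,\cdot)]\|^2\le dL^2\epsilon$, and the bound on $\cR_n$ follows. Finally, Mehler's formula states that
\[
\sum_\alpha t^{|\alpha|}H_\alpha(z)^2=(1-t^2)^{-d/2}\exp\Big(\frac{t|z|^2}{1+t}\Big),\qquad 0<t<1.
\]
For $t=1/(2+|z|^2)$, the right side is at most $(4/3)^{d/2}e\le4^d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
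Write $h=h_q$ and $\FI=\FI(q|\pi)$. Since $\nabla h=\nabla\log q+\nabla V$, integration by parts gives
\[
\FI=-\E_q[\Delta h]+\E_q[\nabla V\cdot\nabla h],\qquad \E_q[\Delta h]=\frac1N\sum_i\Delta u_q(\theta^i).
\]
In component $i$, split the inner product of $\nabla V$ and $\nabla h$ into degrees at most $n_i$ and degrees above $n_i$. By the Cauchy--Schwarz inequality,
\[
\E_q[\nabla V\cdot\nabla h]\le\Big(\E_q|\nabla V|^2\cdot\frac1N\sum_i\sum_{j\le n_i}\cE_j(q,\theta^i)\Big)^{1/2}
+\Big(\FI\cdot\frac1N\sum_i\cR_{n_i}(\theta^i)\Big)^{1/2}.
\]
Applying $\sqrt{st}\le(s+t)/2$ to the last term proves \eqref{eq:fisher}.

Next let $M_2=\E_q|X|^2$. Integration by parts gives $\E_q[X\cdot\nabla V]=d+\E_q[X\cdot\nabla h]$. Assumption~\ref{ass:V} with $x'=0$ then yields
\[
aM_2\le a'+d+\big(|\nabla V(0)|+\sqrt{\FI}\big)\sqrt{M_2}.
\]
Hence $\frac dN\sum_i\epsilon^i\le M_2\le C(1+\FI)$.
\end{proof}

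\subsection{Conventions and a priori estimates}\label{app:basic}

Until the end of Appendix~\ref{app:main}, we assume the hypotheses of Proposition~\ref{prop:wide}. They imply
\[
1/\gamma\le K\le N\le e^{\Lambda},\qquad \Lambda^{C_*n}\le\gamma^{-1/8},\qquad n\le\Lambda .
\]
The letter $C$ denotes constants that depend only on $V,d,B,R$ and may change from line to line. They do not depend on $n$ or $C_*$. We take $C_*$ large compared with these finitely many constants, so that every factor $\Lambda^{Cn}$ below is at most $\gamma^{-1/8}$. We then take $\gamma_0$ small. In particular $\Lambda$ is large, and constant factors are absorbed into powers of $\Lambda$.

\paragraph{The update map.} Consider the convex sets
\[
\Theta_0=\{|m|\le\Lambda^4,\ y\le4\log\Lambda+1\},\qquad
\Theta=\{|m|\le2\Lambda^4,\ y\le4\log\Lambda+2\}.
\]
On $\Theta$ we have $1/\Lambda\le\epsilon\le9\Lambda^4$, and the first two derivatives of $\sigma$ in $y$ are bounded by $\sigma$. Let $\cQ$ be the set of finite mixtures whose components have parameters in $\Theta$.

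For $p\in\cQ$, let $w_i(x)$ be the posterior weights of the components at $x$. The score $\nabla\log p(x)$ is the mean of the vectors $(m^i-x)/\epsilon^i$ under these weights. The matrix $\nabla^2\log p(x)$ is their covariance minus $\sum_i(w_i/\epsilon^i)\Id_d$. Therefore
\begin{equation}\label{eq:growth}
|\nabla h_p(x)|+\|\nabla^2h_p(x)\|\le\Lambda^C(1+|x|^2),\qquad p\in\cQ .
\end{equation}

The update \eqref{eq:algo} is $\theta^i_{k+1}=\Psi_{q_k}(\theta^i_k,\bZ^i_k)$, where
\[
\Psi_p(\theta,\bz)=\big(m-\gamma G_p(\theta,\bz),\ y-\varphi(\gamma^2D_p(\theta,\bz)/d)\big).
\]
Here $\varphi(t)=-2\log|1-t|$ for IBW and $\varphi(t)=t$ for MD. Put $\kappa=\varphi'(0)\in\{1,2\}$.

Call a batch \emph{regular} if $|z_b|\le\Lambda$ for all $b$. Let $p\in\cQ$ and $\theta\in\Theta$, let $\bz$ be regular, and write $\theta'=(m',y')=\Psi_p(\theta,\bz)$. Let $J\Psi_p$ be the Jacobian matrix in $\theta$. By \eqref{eq:growth},
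\begin{equation}\label{eq:step}
|G_p|+|D_p|\le\Lambda^C,\qquad
\Big|y'-y+\frac{\kappa\gamma^2}dD_p\Big|\le\gamma^4\Lambda^C,\qquad
\|J\Psi_p-\Id\|\le\gamma\Lambda^C\le\frac12 .
\end{equation}
Since $\Theta$ is convex, $\Psi_p(\cdot,\bz)$ is injective and $2$-Lipschitz on $\Theta$. Its Jacobian determinant is positive. We also have $|\partial y'/\partial y-1|\le\gamma^2\Lambda^C$, which is where we need the smaller step-size. Expanding the determinant gives
\begin{equation}\label{eq:logdet}
\log\det J\Psi_p(\theta,\bz)\ge-\frac\gamma B\sum_{b}\Delta h_p(m+\sigma z_b)-\gamma^2\Lambda^C .
\end{equation}

\paragraph{Martingale errors.} At a given iteration, the probability that one of the $N$ batches is not regular is at most $NB2^{d/2}e^{-\Lambda^2/4}\le e^{-\Lambda^2/5}$. In the next lemma, $\bZ_s$ is either the batch of one component at iteration $s$ or the collection of all $N$ batches. We write $\E_s$ for the expectation over $\bZ_s$.

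\begin{lemma}\label{lem:mart}
Let the function $f_s$ be determined by the history before iteration $s$. Suppose that $|f_s|\le M$ on regular batches and that $\E_sf_s^2\le M^2$. With probability at least $1-2e^{-\Lambda^2/2}$,
\[
\Big|\sum_{s<k}\big(f_s(\bZ_s)-\E_sf_s\big)\Big|\le2M\Lambda\sqrt K
\]
for all $k\le K$ such that $\bZ_0,\dots,\bZ_{k-1}$ are regular.
\end{lemma}

\begin{proof}
Set $f_s$ to zero on batches that are not regular. By the Cauchy--Schwarz inequality, this changes the sum of the conditional means by at most $KMe^{-\Lambda^2/10}\le M$. Apply the maximal Azuma--Hoeffding inequality at level $M\Lambda\sqrt K$ to the truncated functions.
\end{proof}

We always apply this lemma with $f_s$ set to zero once the parameters have left the set under consideration. In particular, take $f_s=D_{p_s}(\theta_s,\cdot)$ along a trajectory $\theta_{s+1}=\Psi_{p_s}(\theta_s,\bZ_s)$, where $p_s\in\cQ$ is determined by the history. With \eqref{eq:step}, the lemma gives
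\begin{equation}\label{eq:record}
\Big|y_k-y_0+\frac{\kappa\gamma^2}d\sum_{s<k}\Delta u_{p_s}(\theta_s)\Big|\le\Lambda^C\big(\gamma^2\sqrt K+\gamma^4K\big)\le\frac14 .
\end{equation}
This holds with probability at least $1-2e^{-\Lambda^2/2}$, for all $k\le K$ such that the earlier parameters are in $\Theta$ and the earlier batches are regular.

\begin{lemma}\label{lem:apriori}
There is an event $\mathcal A$ of probability at least $1-\gamma/4$ on which all batches up to iteration $K$ are regular, $\theta^i_k\in\Theta_0$ for all $i$ and all $k\le K$, and
\begin{equation}\label{eq:apriori}
-\frac1{NK}\sum_i\sum_{k<K}\Delta u_{q_k}(\theta^i_k)\le\gamma\Lambda^C,\qquad
\frac1{NK}\sum_i\sum_{k<K}\cE_0(q_k,\theta^i_k)\le\gamma\Lambda^C .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the score at a sample.} Let $q$ be a uniform mixture with component densities $q^1,\dots,q^N$ and parameters in $\Theta_0$. Let $x=m^i+\sigma^iz$. For every $r$, the inequality $w_r(x)\le q^r(x)/q^i(x)$ gives
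\[
\frac{|x-m^r|^2}{\epsilon^r}\le|z|^2+d\log\frac{\epsilon^i}{\emin}+2\log\frac1{w_r(x)} .
\]
Since $\sum_rw_r\log(1/w_r)\le\log N$, we obtain
\begin{equation}\label{eq:score}
|\nabla\log q(x)|^2\le\frac1{\emin}\sum_rw_r\frac{|x-m^r|^2}{\epsilon^r}\le\Lambda(|z|^2+3\Lambda).
\end{equation}

\emph{Step 2: confinement.} Let $\nu$ be the first iteration at which a component leaves $\Theta_0$, capped at $K$. Work on the event that all batches are regular and that \eqref{eq:record} holds for every component up to time $\nu$. Fix a component and drop its index.

For $k<\nu$, \eqref{eq:score} and $\sigma_k\le2\Lambda^2$ give $|G_k-\nabla V(m_k)|\le C\Lambda^3$. By Assumption~\ref{ass:V},
\[
|m_{k+1}|^2\le|m_k|^2-2\gamma\big(a|m_k|^2-C\Lambda^3|m_k|-a'\big)+C\gamma^2\Lambda^8 .
\]
So $|m_k|$ does not increase when it exceeds $\Lambda^4/2$. Each step has length at most $1$, and hence $|m_\nu|\le\Lambda^4$.

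Assumption~\ref{ass:V} also gives
\[
\E[Z\cdot\nabla V(m+\sigma Z)]=\E[Z\cdot(\nabla V(m+\sigma Z)-\nabla V(m))]\ge ad\sigma-a'/\sigma .
\]
With \eqref{eq:grad} and \eqref{eq:score}, we get $\sigma_k\Delta u_{q_k}(\theta_k)\ge ad\sigma_k-a'/\sigma_k-C\Lambda$. This is positive if $y_k>4\log\Lambda$, because then $\sigma_k\ge\Lambda^2$. Let $k'\le\nu$ be the last time with $y_{k'}\le4\log\Lambda$, which exists because $y_0\le R$. Subtracting \eqref{eq:record} at times $k'$ and $\nu$ gives
\[
y_\nu\le y_{k'}+\tfrac12+\gamma^2\Lambda^C\le4\log\Lambda+1 .
\]
Thus every component is in $\Theta_0$ at time $\nu$, and $\nu=K$. The first bound in \eqref{eq:apriori} follows from \eqref{eq:record} at $k=K$, since $y_K-y_0\le4\log\Lambda+1+R$.

\emph{Step 3: descent.} We use the exact identity
\begin{equation}\label{eq:three}
\KL(q'|\pi)-\KL(q|\pi)=\int h_q\,(q'-q)+\KL(q'|q)
\end{equation}
with $q=q_k$ and $q'=q_{k+1}$. By joint convexity, $\KL(q_{k+1}|q_k)$ is at most the average KL divergence between corresponding components. By \eqref{eq:step}, this is at most $\gamma^2\Lambda^C$. The integral equals $\frac1N\sum_i(u_{q_k}(\theta^i_{k+1})-u_{q_k}(\theta^i_k))$. By \eqref{eq:growth}, the first two derivatives of $u_{q_k}$ in $\theta$ are bounded by $\Lambda^C$ on $\Theta$. Therefore
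\[
\KL(q_{k+1}|\pi)\le\KL(q_k|\pi)-\frac\gamma N\sum_i\nabla u_{q_k}(\theta^i_k)\cdot G^i_k+\gamma^2\Lambda^C .
\]
Convexity also gives $\KL(q_0|\pi)\le C$. Sum over $k$, and apply Lemma~\ref{lem:mart} to $\frac1N\sum_i\nabla u_{q_k}(\theta^i_k)\cdot G^i_k$, whose conditional mean is $\frac1N\sum_i\cE_0(q_k,\theta^i_k)$. The second average in \eqref{eq:apriori} is then at most
\[
\frac C{\gamma K}+\gamma\Lambda^C+\frac{\Lambda^C}{\sqrt K}\le\gamma\Lambda^C .
\]
The events that we excluded have total probability at most $Ke^{-\Lambda^2/5}+2(N+1)e^{-\Lambda^2/2}\le\gamma/4$.
\end{proof}

\subsection{One component driven by prescribed mixtures}\label{app:one}

Fix a deterministic sequence $\bp=(p_0,\dots,p_{K-1})$ in $\cQ$ and an index $i$. Write $\bZ_s=\bZ^i_s$ and consider the auxiliary process
\begin{equation}\label{eq:aux}
\tilde\theta_0=\theta^i_0,\qquad\tilde\theta_{s+1}=\Psi_{p_s}(\tilde\theta_s,\bZ_s),
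\end{equation}
stopped when it leaves $\Theta$ or meets a batch that is not regular. Let
\[
\Theta_{\mathrm w}=\{\theta\in\Theta:\ y\ge-\log\Lambda-1\}.
\]
This set has volume at most $\Lambda^C$. Call a time $k\le K$ \emph{wide} if $\bZ_0,\dots,\bZ_{k-1}$ are regular, $\tilde\theta_0,\dots,\tilde\theta_{k-1}\in\Theta$ and $\tilde\theta_k\in\Theta_{\mathrm w}$. Put $\delta_j=\gamma^{2^{-j-1}}$, so that $\delta_j^2=\delta_{j-1}$.

\begin{lemma}\label{lem:one}
With probability at least $1-\gamma$, for all wide times $k$ and all $j=1,\dots,n$,
\begin{equation}\label{eq:one}
\frac1K\sum_{s<k}\cE_j(p_s,\tilde\theta_s)\le\Lambda^C\Big(\delta_j+\frac1{\delta_jK}\sum_{s<k}\cE_{j-1}(p_s,\tilde\theta_s)\Big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$ and let $\lambda=1/\delta_j\le\gamma^{-1/4}$. Define the test function
\[
\psi_s(\theta,\bz)=-\lambda\sum_{|\alpha|=j}\hat h_{p_s,\alpha}(\theta)H_\alpha(z_1).
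\]
For fixed $\theta$, orthonormality, \eqref{eq:ladder} and \eqref{eq:correlation} give
\begin{equation}\label{eq:moments}
\E\psi_s=0,\qquad
\E\psi_s^2=\frac{\lambda^2\epsilon}j\,\cE_{j-1}(p_s,\theta),\qquad
-\E[\nabla\psi_s\cdot G_{p_s}]=\frac\lambda B\,\cE_j(p_s,\theta).
\end{equation}
By \eqref{eq:ladder}, \eqref{eq:growth} and Bessel's inequality, the vector $(\hat h_{p_s,\alpha})_{|\alpha|=j}$ and its first two derivatives in $\theta$ have norm at most $\Lambda^C$ on $\Theta$. By Lemma~\ref{lem:hermite}, $\psi_s$ and its first two derivatives in $\theta$ are therefore bounded on $\Theta$ by
\begin{equation}\label{eq:psi}
\lambda\Lambda^C(2+|z_1|^2)^{j/2}.
\end{equation}
On regular batches this is at most $\lambda\Lambda^{Cn}$, so $\gamma|\psi_s|\le1/2$ there. Since $j\le n\le\Lambda$, the Gaussian $L^4$ norm of \eqref{eq:psi} is also at most $\lambda\Lambda^{Cn}$.

For $k\le K$, define
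\[
W_k=\prod_{s<k}\det J\Psi_{p_s}(\tilde\theta_s,\bZ_s)\,\big(1+\gamma\psi_s(\tilde\theta_{s+1},\bZ_s)\big)
\]
if $k$ is wide, and $W_k=0$ otherwise. Note that $\psi_s$ is evaluated at the \emph{new} position. We bound $W_k$ from above and from below.

\emph{Step 1: upper bound.} Fix $k$. Set $\phi_k=\one_{\Theta_{\mathrm w}}$ and, for $s=k-1,\dots,0$,
\[
\phi_s(\theta)=\one_\Theta(\theta)\,\E\Big[\one_{\{\bZ\text{ regular}\}}\det J\Psi_{p_s}(\theta,\bZ)\,\big(1+\gamma\psi_s(\theta',\bZ)\big)\,\phi_{s+1}(\theta')\Big],\qquad\theta'=\Psi_{p_s}(\theta,\bZ).
\]
These functions are nonnegative and vanish outside $\Theta$. By the Markov property, $\E W_k=\E\phi_0(\tilde\theta_0)$.

For each regular batch, the map $\theta\mapsto\theta'$ is $C^1$ and injective on $\Theta$. Tonelli's theorem and a change of variables give
\[
\int\phi_s(\theta)\,d\theta\le\int\E\Big[\one_{\{\bZ\text{ regular}\}}\big(1+\gamma\psi_s(\theta',\bZ)\big)\Big]\phi_{s+1}(\theta')\,d\theta' .
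\]
On the right, $\theta'$ no longer depends on $\bZ$. Since $\E\psi_s=0$ and $\gamma^2\E\psi_s^2\le1$, the inner expectation is at most $1+e^{-\Lambda^2/10}\le1+\gamma^3$. Hence $\int\phi_0\le(1+\gamma^3)^K\operatorname{vol}(\Theta_{\mathrm w})\le\Lambda^C$. Assumption~\ref{ass:init} now gives $\E W_k\le\Lambda^Ce^{1/\gamma}$. By Markov's inequality and a union bound,
\begin{equation}\label{eq:upper}
W_k\le e^{2/\gamma}\qquad\text{for all }k\le K\text{ and all }j\le n,
\end{equation}
except with probability $n(K+1)\Lambda^Ce^{-1/\gamma}\le\gamma/2$.

\emph{Step 2: lower bound.} Let $k$ be wide and $s<k$. By Taylor's formula, \eqref{eq:step} and \eqref{eq:psi},
\[
\big|\psi_s(\tilde\theta_{s+1},\bZ_s)-\psi_s+\gamma\nabla\psi_s\cdot G_{p_s}\big|\le\gamma^2\lambda\Lambda^{Cn},
\]
where functions without arguments are evaluated at $(\tilde\theta_s,\bZ_s)$. Use \eqref{eq:logdet} and the inequality $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. The logarithm of the $s$-th factor of $W_k$ is then at least $f_s(\bZ_s)-\gamma^2\Lambda^C-\gamma^3\lambda^2\Lambda^{Cn}$, where
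\[
f_s(\bZ_s)=-\frac\gamma B\sum_b\Delta h_{p_s}(\tilde m_s+\tilde\sigma_sZ_{s,b})+\gamma\psi_s-\gamma^2\nabla\psi_s\cdot G_{p_s}-\gamma^2\psi_s^2 .
\]
Since $\gamma\lambda^2\Lambda^{Cn}\le1$, the two error terms add up to at most $\Lambda^C/\gamma$ over all iterations. By \eqref{eq:moments},
\[
\E_sf_s=-\gamma\Delta u_{p_s}(\tilde\theta_s)+\gamma^2\Big(\frac\lambda B\cE_j(p_s,\tilde\theta_s)-\frac{\lambda^2\tilde\epsilon_s}j\cE_{j-1}(p_s,\tilde\theta_s)\Big).
\]
Lemma~\ref{lem:mart} applies to $f_s$ with $M=\gamma\lambda\Lambda^{Cn}$. The resulting error is at most $\gamma^{-3/4}\Lambda^{Cn}\le1/\gamma$. Comparing with \eqref{eq:upper} gives
\begin{equation}\label{eq:balance}
\gamma^2\sum_{s<k}\Big(\frac\lambda B\cE_j(p_s,\tilde\theta_s)-\frac{\lambda^2\tilde\epsilon_s}j\cE_{j-1}(p_s,\tilde\theta_s)\Big)\le\gamma\sum_{s<k}\Delta u_{p_s}(\tilde\theta_s)+\frac{\Lambda^C}\gamma .
\end{equation}

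\emph{Step 3: the variance bounds the contraction.} Since $k$ is wide, $\tilde y_0-\tilde y_k\le R+\log\Lambda+1$. By \eqref{eq:record},
\[
\gamma\sum_{s<k}\Delta u_{p_s}(\tilde\theta_s)\le\frac d{\kappa\gamma}\big(R+\log\Lambda+2\big)\le\frac{\Lambda^C}\gamma .
\]
Insert this in \eqref{eq:balance} and multiply by $B/(\gamma^2\lambda K)$. Since $K\ge\gamma^{-3}$ and $\tilde\epsilon_s\le9\Lambda^4$, we obtain \eqref{eq:one}. Over all $j$ we have used Lemma~\ref{lem:mart} a total of $n+1$ times, which adds at most $2(n+1)e^{-\Lambda^2/2}\le\gamma/2$ to the failure probability.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:wide}}\label{app:transfer}

The sequence $(q_k)$ depends on the batches, so Lemma~\ref{lem:one} does not apply to it directly. We apply the lemma to all sequences in a fine net. The net is small because Gaussian mixtures are entire functions.

\begin{lemma}\label{lem:net}
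There is a set $\cQ_0\subset\cQ$, with at most $\exp(C\gamma^{-4d-4})$ elements, such that every $q\in\cQ$ has a representative $p\in\cQ_0$ with
\[
\sup_{|x|\le1/\gamma}|\nabla\log q(x)-\nabla\log p(x)|\le\exp(-\gamma^{-4}).
\]
\end{lemma}

\begin{proof}
Each $q\in\cQ$ extends to an entire function with $|q(\zeta)|\le\Lambda^{d/2}e^{\Lambda|\zeta|^2/2}$. On the polydisc of radius $4/\gamma$, this is at most $\exp(\gamma^{-3})$. By Cauchy's estimates,
\[
q(\zeta)=\sum_\alpha c_\alpha(\gamma\zeta/4)^\alpha,\qquad c_\alpha\in\R,\quad|c_\alpha|\le\exp(\gamma^{-3}).
\]
Round the coefficients with $|\alpha|\le10\gamma^{-4}$ to a grid of mesh $\exp(-3\gamma^{-4})$. This splits $\cQ$ into at most $\exp(C\gamma^{-4d-4})$ classes. Choose one element in each class.

Let $p$ and $q$ be in the same class. On the polydisc of radius $2/\gamma$,
\[
|p-q|\le2^d\exp(-3\gamma^{-4})+2\exp(\gamma^{-3})\sum_{|\alpha|>10\gamma^{-4}}2^{-|\alpha|}\le\exp(-2\gamma^{-4}).
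\]
By Cauchy's estimates, $|\nabla p-\nabla q|$ obeys the same bound on the real ball of radius $1/\gamma$. On this ball we also have $q\ge(18\pi\Lambda^4)^{-d/2}e^{-2\Lambda/\gamma^2}\ge\exp(-\gamma^{-3})$ and $|\nabla\log p|\le2\Lambda/\gamma$. The claim follows from
\[
\nabla\log q-\nabla\log p=\frac{(\nabla q-\nabla p)+(p-q)\nabla\log p}q .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wide}]
Fix $\bp\in\cQ_0^K$. Call $i$ \emph{good for $\bp$} if the conclusion of Lemma~\ref{lem:one} holds for its auxiliary process. This event depends only on $\theta^i_0$ and the batches of component $i$, so these events are independent across $i$. By Hoeffding's inequality, the probability that more than $2\gamma N$ indices fail to be good is at most $\exp(-2\gamma^2N)$. By a union bound, every $\bp\in\cQ_0^K$ has at least $(1-2\gamma)N$ good indices, except with probability
\[
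\exp\big(C\gamma^{-4d-7}-2\gamma^{-4d-8}\big)\le\gamma/4 .
\]

Work on the intersection of this event with $\mathcal A$. Let $p_k$ be the representative of $q_k$, and let $\mathcal I$ be the set of indices that are good for this sequence. Denote by $\tilde\theta^i$ the corresponding processes \eqref{eq:aux}.

For $\theta\in\Theta$ and a regular batch, all the points $m+\sigma z_b$ lie in the ball of radius $1/\gamma$. Hence $|\Psi_{q_k}(\theta,\bz)-\Psi_{p_k}(\theta,\bz)|\le\exp(-\gamma^{-4})$. The maps $\Psi_{p_k}(\cdot,\bz)$ are $2$-Lipschitz on $\Theta$, and $\Theta$ contains the unit neighborhood of $\Theta_0$. By induction, $\tilde\theta^i_k\in\Theta$ and
\[
|\tilde\theta^i_k-\theta^i_k|\le(2^k-1)\exp(-\gamma^{-4})\le\gamma,\qquad k\le K .
\]
Use Lemma~\ref{lem:net} for $|Z|\le\Lambda$, and \eqref{eq:growth} for the Gaussian tail and the change of parameters. This gives
\[
\big\|\nabla h_{q_k}(m^i_k+\sigma^i_k\,\cdot)-\nabla h_{p_k}(\tilde m^i_k+\tilde\sigma^i_k\,\cdot)\big\|\le\gamma\Lambda^C .
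\]
Both functions have norm at most $\Lambda^C$, and each $P_j$ is a contraction. Therefore
\begin{equation}\label{eq:close}
|\cE_j(q_k,\theta^i_k)-\cE_j(p_k,\tilde\theta^i_k)|\le\gamma\Lambda^C\qquad\text{for all }j.
\end{equation}

If $\tau_i>0$, then $y^i_{\tau_i}\ge\log\emin\ge-\log\Lambda$, so $\tau_i$ is a wide time for $\tilde\theta^i$. Put
\[
S_j=\frac1{NK}\sum_{i\in\mathcal I}\sum_{k<\tau_i}\cE_j(q_k,\theta^i_k).
\]
Apply \eqref{eq:one} at time $\tau_i$ and sum over $i\in\mathcal I$. Using \eqref{eq:close} and $\gamma\le\delta_j^2$, we obtain
\[
S_j\le\Lambda^C\big(\delta_j+S_{j-1}/\delta_j\big),\qquad j=1,\dots,n.
\]
By \eqref{eq:apriori}, $S_0\le\gamma\Lambda^C\le\delta_0$. Since $\delta_{j-1}/\delta_j=\delta_j$, induction gives $S_j\le(2\Lambda^C)^j\delta_j\le\Lambda^{C_*j}\delta_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $n$ satisfy \eqref{eq:standing}, and work on the intersection of $\mathcal A$ with the event of Proposition~\ref{prop:wide}. It has probability at least $1-\gamma$. At iteration $k$, apply \eqref{eq:fisher} with $n_i=n$ if $i\in\mathcal I$ and $k<\tau_i$, and with $n_i=0$ otherwise. We average the three terms over $k<K$.

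The first term contributes at most $\gamma\Lambda^C$, by \eqref{eq:apriori}.

For the second term, $\E_{q_k}|\nabla V|^2\le\Lambda^C$ on $\mathcal A$. By Jensen's inequality, \eqref{eq:apriori} and Proposition~\ref{prop:wide}, it contributes at most
\[
\Lambda^C\big(\gamma\Lambda^C+n\Lambda^{C_*n}\delta_n\big)^{1/2}\le\tfrac12\Lambda^{C_*n}\gamma^{2^{-n-2}} .
\]

For the third term, consider first the pairs $(i,k)$ with $n_i=0$. If $k>\tau_i$, then $\epsilon^i_k<2\emin$ and $\cR_0\le2dL^2\emin$. The remaining such pairs have $i\notin\mathcal I$ or $k=\tau_i$. They form a fraction at most $2\gamma+1/K$ of all pairs, and they satisfy $\cR_0\le\Lambda^C$. Adding the pairs with $n_i=n$, we conclude that
\begin{equation}\label{eq:final}
\overline{\FI}\le2dL^2\emin+\frac1{NK}\sum_i\sum_{k<K}\cR_n(\theta^i_k)+\Lambda^{C_*n}\gamma^{2^{-n-2}} .
\end{equation}

\emph{Part (i).} Let $\Gamma=\log(1/\gamma)$ and $n=\lfloor\frac14\log_2\Gamma\rfloor$. For small $\gamma$,
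\[
\Lambda^{C_*n}\gamma^{2^{-n-2}}\le\exp\big(C_*n\Gamma^{1/2}-\Gamma^{3/4}/4\big)\le1/n,
\]
so \eqref{eq:standing} holds. By \eqref{eq:ladder} and the second statement of Proposition~\ref{prop:fisher}, the middle term of \eqref{eq:final} is at most $C(1+\overline{\FI})/(n+1)$. For small $\gamma$ we have $C/(n+1)\le1/2$. Since $\overline{\FI}$ is finite, it follows that $\overline{\FI}\le4dL^2\emin+C/n$.

\emph{Part (ii).} Here $\nabla V$ is affine, so $\cR_1=0$. Take $n=1$ and $c=1/(16C_*)$. Then $\Lambda^{C_*}\gamma^{1/8}\le\gamma^{1/16}$, so \eqref{eq:standing} holds and \eqref{eq:final} gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

Let $q_*=\cN(0,2\Id_d)$. Choose a nonzero $g\in C_c^\infty(\R^d)$ that is orthogonal in $L^2(q_*)$ to all polynomials of degree at most four. This imposes finitely many linear conditions, so such a function exists. Scale it so that $\|\nabla^2g(x)\|\le1/4$ for all $x$, and let $\pi\propto q_*e^{-g}$. Then $\frac14\Id_d\preceq\nabla^2V\preceq\frac34\Id_d$ and $\KL(q_*|\pi)>0$.

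Let $\theta_*=(0,y_*)$ with $y_*=\log(2-\emin)\in[0,\log2]$, and let $\bt_*=(\theta_*,\dots,\theta_*)$. The function $h_{q_*}$ equals $g$ up to a constant. Hence the derivatives of $u_{q_*}$ in $m$ of orders one to four vanish at $\theta_*$. Since $\partial_\epsilon u_{q_*}=\frac12\Delta u_{q_*}$, the gradient and the Hessian of $u_{q_*}$ in $\theta$ vanish there too. By \eqref{eq:three},
\begin{equation}\label{eq:star}
F(\bt)=F(\bt_*)+\frac1N\sum_i\big(u_{q_*}(\theta^i)-u_{q_*}(\theta_*)\big)+\KL(q|q_*),
\end{equation}
where $0\le\KL(q|q_*)\le\frac1N\sum_i\KL(\cN(m^i,\epsilon^i\Id_d)|q_*)$. So $\bt_*$ is a critical point, and the Hessian $A$ of $NF$ at $\bt_*$ satisfies $0\preceq A\preceq C\,\Id$.

Let $\Phi$ be the update of all components with exact gradients. By \eqref{eq:grad}, $\Phi(\bt_*)=\bt_*$ and $J\Phi(\bt_*)=\Id-PA$. Here $P$ is diagonal, with entries $\gamma$ on the means and $2\kappa\gamma^2e^{-y_*}/d$ on the variables $y^i$. For small $\gamma$, the symmetric matrix $\Id-P^{1/2}AP^{1/2}$ has norm at most one.

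In a fixed small neighborhood of $\bt_*$, the second derivative of $\Phi$ has norm at most $N^C$. Indeed, $\nabla V$ has bounded derivatives. The posterior weights in $\nabla\log q$ are a softmax of quadratic functions of $x$, and the softmax has bounded derivatives. So the first two derivatives of $\nabla h_q(m^i+\sigma^iZ)$ in $\bt$ are bounded by $N^C(1+|Z|)^C$.

Put $r_k=|P^{-1/2}(\bt_k-\bt_*)|$. Since $N\ge1/\gamma$, Taylor's formula gives
\[
r_{k+1}\le r_k+N^Cr_k^2
\]
as long as $\bt_k$ is in this neighborhood. Draw each $\theta^i_0$ uniformly in the cube of side $e^{-1/((d+1)\gamma)}$ centered at $\theta_*$. Then Assumption~\ref{ass:init} holds with $R=1$, and $r_0\le\bar r:=N^Ce^{-1/((d+1)\gamma)}$. By induction, $r_k\le2\bar r$ for all $k\le1/(4N^C\bar r)$. Since $\log N=o(1/\gamma)$, we have $\bar r\to0$, and this range contains all $k\le e^{c/\gamma}$ for some $c>0$. For these $k$, \eqref{eq:star} gives $F(\bt_k)\ge\frac12\KL(q_*|\pi)$ when $\gamma$ is small.\qed

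\end{document}
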